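# Sample-and-Flood Descent: Faster Non-Convex Distributed Stochastic Optimization in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed learning, $N$ workers each compute $T$ stochastic gradients and synchronize once every $\tau$ iterations. For smooth non-convex losses, the convergence theorem of AdaGK-SGD and the better guarantee of mini-batch SGD both contain the terms $1/\sqrt{NT}$ and $\tau/T$. We propose Sample-and-Flood Descent (SFD), which improves these rates in every fixed dimension $d$, with the same assumptions, gradient budget and number of synchronizations. SFD lowers the error polynomially throughout the transient stage. For $d\le7$ it shortens that stage, and for $d\le6$ it improves the leading term. If the initial sublevel set is bounded, both terms improve in every dimension. We also prove a lower bound for all randomized algorithms. It shows that polylogarithmically many synchronizations give the rate $\tilde O(1/\sqrt{NT})$ exactly when $d\le5$.

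## Introduction

Distributed training divides gradient computation among many workers. Synchronizing after every gradient is expensive, so local methods do it periodically. The price is a transient stage, during which the error is governed by the number of synchronizations.

Ye et al. (2025) address this with AdaGK-SGD, which pulls each worker toward a stale global model for a limited time. For non-convex losses with noise $\sigma$ and heterogeneity $\hat h$, their main theorem (Theorem 2 there) states that the expected squared gradient norm at a random iterate is

$$O\left(\frac{\sigma}{\sqrt{NT}}+\frac{\rho^{1/3}\tau^{1/3}(\sigma^{2/3}+\hat h^{2/3})}{T^{2/3}}+\frac{\tau}{T}\right),\qquad 1-\frac2\tau<\rho<1. \tag{1}$$

For fixed positive $\sigma$ and $\hat h$, the best published rate we know under these assumptions is that of mini-batch SGD (Ghadimi and Lan 2013):

$$O\left(\frac{\sigma}{\sqrt{NT}}+\frac{\tau}{T}\right). \tag{2}$$

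Mini-batch SGD spends all $N\tau$ gradients of a round at one point. During the transient stage, one step needs far fewer. This suggests a question: *can the surplus gradients build global knowledge of the landscape that is good enough to beat (2)?*

### More Related Works and the Novelty

**Local methods.** Koloskova et al. (2020) analyze Local SGD under bounded heterogeneity. In high dimension, the leading term of (2) is optimal (Arjevani et al. 2023), and Woodworth (2021) gives non-convex lower bounds for periodic communication. In the convex case, accelerated mini-batch SGD is optimal among zero-respecting methods (Patel et al. 2024). Recent improvements add assumptions, such as similar Hessians (Patel et al. 2026; Tovmasyan et al. 2026) or smooth sample losses (Dahan et al. 2026).

**Fixed dimension.** Duchi, Ruan, and Yun (2018) study batched stochastic convex optimization. The closest work concerns stationary points with *exact* oracles (Vavasis 1993; Bubeck and Mikulincer 2020; Hollender and Zampetakis 2023; Zhou et al. 2025). On $\mathbb R^d$, the trapping method of Hollender and Zampetakis reaches squared gradient norm $O(n^{-2/(d-1)})$ from $n$ exact function values. We use only noisy local gradients, and for $d\ge4$ we still beat that rate when polynomially many rounds are available.

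**Borrowed ideas.** Trapping with meshes on the faces of boxes is due to Bubeck and Mikulincer. Our boundary condition adapts that of Hollender and Zampetakis, which uses the ordering of Ekeland (1974). Random sampling before a local search is due to Aldous (1983), and Brânzei and Li (2022) study it in rounds. A coarse search followed by gradient steps goes back to Vavasis. Our lower bound combines a hidden valley, as in these works, with the alternation between workers of Arjevani and Shamir (2015).

Aldous's method does not apply directly here, because a coarse, noisy view cannot rank regions of nearly equal height. The new ingredient is a recursion over scales that first descends below this uncertainty and then floods the few regions that remain low.

### Contributions

- Methodologically, we introduce SFD, which estimates the global landscape from noisy gradients and searches it by sampling and flooding.
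- Theoretically, we improve (1) and (2) in every fixed dimension (Theorems 1 and 2). For $3\le d\le7$ and fixed problem constants, the rate is
$$\tilde O\left((NT)^{-\frac4{d+1}}+(NT)^{-\frac2{d-1}}(\tau/T)^{\frac{d-2}{d-1}}\right).$$
- Conversely, we show that the exponent $2/(d-1)$ is optimal (Theorem 3).

These results have limits. We do not improve the convex theorem of Ye et al. Our constants grow at least exponentially in $d$, and the gain in the exponents is of order $1/d$. A synchronization may exchange all gradients of the round, as in the standard model of Woodworth et al. (2018), so messages can be longer than those of AdaGK-SGD. The contribution is to complexity theory, and we report no experiments.

## Preliminaries

Norms are Euclidean. The symbols $O(\cdot)$ and $\asymp$ hide constants that depend only on $d$, and $\tilde O(\cdot)$ hides a factor $C_d\log^{C_d}(2NT)$. We take $d\ge3$. Theorem 1 covers smaller $d$ after adding dummy coordinates.

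### Problem Definition and Assumptions

The objective is $l=\frac1N\sum_i l_i$ on $\mathbb R^d$, with $l(w^{(0)})-\inf l\le\Delta$. There are $R=T/\tau$ rounds. In each round, worker $i$ computes at most $\tau$ stochastic gradients of $l_i$, and then the workers share their results. They have common randomness and know the problem constants.

The following are the non-convex assumptions of Ye et al.

**Assumption 1 (Smoothness).** Each $\nabla l_i$ is $L$-Lipschitz.

**Assumption 2 (Noise).** Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** For all $w$, $\frac1N\sum_i\|\nabla l_i(w)-\nabla l(w)\|^2\le\hat h^2$.

We write

$$G^2=\sigma^2+\hat h^2+L\Delta,\qquad \beta=\frac{G^2}{L\Delta\,NT}.$$

## Sample-and-Flood Descent

Fix $m\ge1$, and set

$$\varepsilon^2=L\Delta/m,\qquad f(x)=(L/\varepsilon^2)\,l(w^{(0)}+\varepsilon x/L).$$

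Then $f$ is 1-smooth and $f(0)-\inf f\le m$. A *query* asks an independent, uniformly random worker for a stochastic gradient and divides it by $\varepsilon$. The result is unbiased for $\nabla f$, with variance at most

$$s^2:=G^2/\varepsilon^2=m\beta NT\ge m.$$

A *stage* is a set of queries chosen together.

The parameters are powers of two $1\le u_0\le t\le m$ and $1\le k\le m$, and a side length $a_0$ that is a power of two or $\infty$. Put

$$u_j=2^ju_0,\qquad J=\log_2(t/u_0),\qquad \nu=\frac1{J+1},\qquad c_j=1-j\nu.$$

### $\mathcal G$-Global Knowledge

The workers share a point $x$, a closed connected region $\Omega\ni x$, and the side $a$ of a cube enclosing $\Omega$. Initially $x=0$, $\Omega=[-a_0/2,a_0/2]^d$ and $a=a_0$.

An *$\ell$-cube* is a closed cell of the grid $\ell\mathbb Z^d$. Level $j$ uses the side $\ell_j=\min\{u_j/k,a/2\}$. Let $d_\Omega$ be the shortest-path distance inside $\Omega$, and define

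$$\phi_x^j(y)=f(y)-f(x)+c_j\,d_\Omega(x,y).$$

Then

$$\phi_x^j(z)\le\phi_x^j(y)+\phi_y^j(z),\qquad \phi_x^{j+1}(y)=\phi_x^j(y)-\nu\,d_\Omega(x,y). \tag{3}$$

**Definition 1.** The pair $(x,\Omega)$ is *$j$-sealed* if $\phi_x^j>0$ on $\partial\Omega$.

By (3), a $j$-sealed pair is $i$-sealed for all $i\le j$. It stays $j$-sealed when $x$ moves to a point $x'$ with $\phi_x^j(x')\le0$.

### $\mathcal S$-Scanning a Cube

At level $j$, write $u=u_j$, $\ell=\ell_j$, $\delta=u/10$ and $Y=\min\{u,a\}$. Let $\varrho$ be the largest power of two not exceeding $\min\{\ell,\sqrt u/(100d)\}$. Let $[y]_r$ denote $y$ rounded down to $r\mathbb Z^d$.

To *scan* an $\ell$-cube $Q\subset\Omega$ from a point $p$, join $p$ to each $y\in\partial Q\cap\varrho\mathbb Z^d$ by the path

$$p\to[y]_Y\to[y]_{Y/2}\to\cdots\to[y]_\varrho=y.$$

Estimate the increment of $f$ on each segment, to accuracy $\delta/2$ divided by the number of segments in a path (Lemma 1). A segment is estimated only once within a call of Algorithm 1 and is then reused.

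Summing along the path and adding the known distance term gives an estimate of $\phi_p^j(y)$. The scan returns the smallest estimate $\hat v(Q)$ and a point $y_Q$ attaining it.

### $\mathcal C$-Cycle and Main Loop

**Algorithm 1: Cycle$(j,x)$.**

If $j=0$, repeat the following $u_0$ times. Estimate $\nabla f(x)$ by $\hat g$, to accuracy 1. If $\|\hat g\|\le4$, halt SFD with output $x$. Otherwise move to $x-\hat g/\|\hat g\|$. After the last step, return the current point as a *drop*.

If $j\ge1$:

1. **Sample.** Let $\mathcal C$ be the set of $\ell$-cubes in $\Omega$ that meet $x+[-5u/\nu,5u/\nu]^d$. Draw $\lceil\sqrt{|\mathcal C|}\rceil$ of them independently and uniformly, and scan them from $x$. If the smallest $\hat v(Q)$ is at most $-\delta$, let $x_1$ be the corresponding $y_Q$. Otherwise let $x_1=x$.
2. **Descend.** Call Cycle$(j-1,x_1)$. If it returns a trap, return that trap. Otherwise call its drop $x_2$. If $d_\Omega(x,x_2)\ge u/\nu$, return the drop $x_2$.
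3. **Flood.** Generation 0 is one $\ell$-cube $Q_0\subset\Omega$ containing $x_2$. Scan each generation from $x_2$. Call a cube *wet* if it is $Q_0$ or if $\hat v(Q)\le\delta$. The next generation consists of the unvisited $\ell$-cubes in $\Omega$ that touch a wet cube of the current one. Stop after generation $g^*=3k/\nu+1$.
4. **Return.** If a cube scanned in Step 3 has $\hat v(Q)\le-u-\delta$, return the drop $y_Q$. Otherwise return the *trap* $(j,x_2,\Omega')$, where $\Omega'$ is the union of the wet cubes.

**Algorithm 2: SFD.** Start with $j=J$ and call Cycle$(j,x)$ repeatedly.

- After a trap $(i,x',\Omega')$, set $(x,\Omega,j)\leftarrow(x',\Omega',i-1)$.
- After a drop, move $x$ to it.
- If $j<J$ and $K=5+2\lceil\sqrt d\rceil$ drops have occurred since the last trap, *reset*. This means replacing $\Omega$ by one of its $\ell_{j+1}$-cubes containing $x$, setting $a$ to the side of that cube, and setting $j=J$.

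If the rounds run out, or the output has norm greater than $m/\nu$, output $0$ instead. The final model $\hat w$ is the output in the original coordinates.

## The Convergence of SFD

All proofs are in the Appendix. In Theorems 1 and 2, $\lambda=C_d\log^{C_d}(2NT)$ for a sufficiently large $C_d$.

### General Non-Convex Scenario

**Theorem 1.** *Under Assumptions 1–3, if $R\ge\lambda$, SFD with suitable parameters satisfies the following. For $3\le d\le7$,*

$$\mathbb E\|\nabla l(\hat w)\|^2\le\tilde O(L\Delta)\left(\beta^{\frac4{d+1}}+\beta^{\frac2{d-1}}R^{-\frac{d-2}{d-1}}\right). \tag{4}$$

*For $d\ge8$, with $\vartheta=\frac{4(d-1)}{d^2-5d+10}\in(0,1)$,*

$$\mathbb E\|\nabla l(\hat w)\|^2\le\tilde O(L\Delta)\left(\beta^{\frac12}+\beta^{\frac\vartheta2}R^{-(1-\vartheta)}+\beta^{\frac2{d-1}}R^{-\frac{d-2}{d-1}}\right). \tag{5}$$

For fixed problem constants, $\beta$ is of order $1/(NT)$. The last two terms of (5) are then of order

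$$\frac\tau T\left(\frac{T}{N\tau^2}\right)^{\vartheta/2}\qquad\text{and}\qquad\frac\tau T\left(\frac1{N^2\tau T}\right)^{1/(d-1)}.$$

Both are polynomially smaller than $\tau/T$ when $T\ll N\tau^2$, which is the range where that term dominates (2).

### Bounded Sublevel Scenario

**Theorem 2.** *Suppose also that $\{w:l(w)\le l(w^{(0)})\}$ lies within distance $D$ of $w^{(0)}$, and take $\Delta=LD^2$. For every $d\ge3$ and $R\ge\lambda$, SFD with suitable parameters satisfies*

$$\mathbb E\|\nabla l(\hat w)\|^2\le\tilde O(L\Delta)\left(\beta^{\frac12+\frac2{d+5}}+\beta^{\frac4{d+5}}\,\frac\tau T\right). \tag{6}$$

The extra condition holds, for example, for nonnegative losses with weight decay.

### Lower Bound

**Theorem 3.** *Let $N\ge2$. For every randomized algorithm, including those with adaptive local steps, some problem satisfying Assumptions 1–3, with exact gradients, has*

$$\mathbb E\|\nabla l(\hat w)\|^2\ge c(d)\,\min\{L\Delta,\hat h^2\}\,(NT)^{-\frac2{d-1}}R^{-2},$$

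*where $c(d)>0$ depends only on $d$.*

For fixed positive problem constants and $\lambda\le R\le(NT)^{o(1)}$, the minimax error is therefore $(NT)^{-2/(d-1)+o(1)}$.

### Transient Stage Comparison

We call the transient stage the number of iterations needed to guarantee error $\tilde O(1/\sqrt{NT})$. The table omits problem constants and logarithms.

| Result | Setting | Transient stage |
|---|---|---|
| AdaGK-SGD, as stated | any $d$ | $N^3\rho^2\tau^2$ |
| Mini-batch SGD | any $d$ | $\tau\,(N\tau)$ |
| Theorem 1 | $d\le5$ | $\tau$ |
| Theorem 1 | $d=6,7$ | $\tau\,(N\tau)^{(d-5)/(d+1)}$ |
| Theorem 2 | $d\ge3$, bounded sublevel set | $\tau\,(N\tau)^{(d-3)/(d+13)}$ |
| Theorem 3 | $d\ge6$, any algorithm | at least $\tau\,(N\tau)^{(d-5)/(3d+1)}$ |

For $d\ge8$, Theorem 1 lowers the error during the transient stage but does not shorten it.

## Conclusion

In fixed dimension, ne(1) nor (2) is the best possible rate for non-convex learning with periodic synchronization. SFD improves both, and its error exponent is optimal when the number of rounds is at least $\lambda$ and subpolynomial. The optimal exponent for polynomially many rounds remains open.

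## Appendix

### A. Estimation

In Appendices A and B, assume $m\le NT$ and put $\Lambda=10\log(2NT)$.

**Lemma 1.** *Let $0<\alpha\le s^2$. With probability at least $1-e^{-\Lambda}$, one stage of $\tilde O(1+s^2r^2/\alpha^2)$ queries estimates the increment of $f$ on a segment of length $r$ to accuracy $\alpha$. Likewise, $\tilde O(s^2)$ queries estimate a gradient to accuracy 1.*

*Proof.* Divide the segment $[p,p']$ into $n=\lceil8(1+s^2r^2/\alpha^2)\rceil$ equal pieces. Query a uniform point of each piece, and average the inner products with $p'-p$. This estimate is unbiased. By smoothness, its variance is at most

$$s^2r^2/n+r^4/n^3.$$

Since $r^2/\alpha\le s^2r^2/\alpha^2\le n$ and $n\ge8$, each term is at most $\alpha^2/8$. By Chebyshev's inequality, the error exceeds $\alpha$ with probability at most $1/4$. Take the median of $O(\Lambda)$ independent copies.

For a gradient, take coordinatewise medians of $O(\Lambda)$ averages, each of $O(s^2)$ queries. ∎

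Write $v_p(Q)=\min_{\partial Q}\phi_p^j$. In Step 1, let $\mu$ be the minimum of $v_x$ over the drawn cubes. Call a run *good* if:

- every estimate has its stated accuracy;
- in every Step 1, at most $\Lambda\sqrt{|\mathcal C|}$ cubes of $\mathcal C$ have $v_x(Q)<\mu$;
- in every stage of $B$ queries, each worker receives at most $2B/N+\Lambda$ of them.

Given the past, each individual requirement fails with probability at most $e^{-\Lambda}$. For the second, failure means that all draws miss the $\lceil\Lambda\sqrt{|\mathcal C|}\rceil$ lowest cubes. For the third, the load $Z$ of a worker satisfies $\mathbb Ee^Z\le e^{2B/N}$. Lemmas 2–4 concern good runs.

**Lemma 2.** *Each scan satisfies*

$$\phi_p^j(y_Q)-\delta\le\hat v(Q)\le v_p(Q)+\delta. \tag{7}$$

*Scanning $W$ cubes within distance $\tilde O(Y)$ of $p$, in one call, uses*

$$\tilde O\left(W+s^2(Y/u)^2W^{1-2/d}+s^2W\ell^{d-1}u^{-(d+1)/2}\right) \tag{8}$$

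*queries.*

*Proof.* Let $y^*$ minimize $\phi_p^j$ on $\partial Q$, and let $F$ be the face containing it in its relative interior. The function $d_\Omega(p,\cdot)$ is 1-Lipschitz on $Q$. Minimality therefore forces the component of $\nabla f(y^*)$ tangent to $F$ to have norm at most 1.

Some mesh point $y\in F$ is at distance $r\le\sqrt d\,\varrho\le\sqrt u/100$ from $y^*$. As $u\ge1$,

$$\phi_p^j(y)\le v_p(Q)+2r+r^2/2\le v_p(Q)+\delta/2.$$

All mesh values are estimated within $\delta/2$, so (7) follows.

Each path has $\tilde O(1)$ segments. By Lemma 1, a segment of length $\tilde O(r)$ then costs $\tilde O(1+s^2r^2/u^2)$ queries. There are $\tilde O(1)$ first segments, each of length $\tilde O(Y)$. Every other segment is determined by $r$ and its endpoint $[y]_r$, and has length at most $\sqrt d\,r$.

For $r\ge\ell$, the number of these endpoints is

$$\tilde O\big(\min\{W,(Y/r)^d\}\big)\le\tilde O\big(W^{1-2/d}(Y/r)^2\big).$$

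This gives the first two terms of (8).

For $\varrho\le r<\ell$, the endpoints lie on the cube boundaries, so there are $O(W(\ell/r)^{d-1})$ of them. This range is nonempty only if $\varrho\asymp\sqrt u$. In that case $1=O(s^2r^2/u^2)$, because $u\le s^2$. The cost is $\tilde O(s^2W\ell^{d-1}r^{3-d}/u^2)$, which is largest at $r=\varrho$ and gives the third term. ∎

### B. Cycles

Set $Y_u=\min\{u,a_0\}$ and $\kappa_u=2+kY_u/u$, and define

$$\mathcal Q(u)=\kappa_u^{d/2}+s^2(Y_u/u)^2\kappa_u^{(d-2)/2}+s^2Y_u^{d/2}k^{1-d/2}u^{-3/2},$$

$$\mathcal Q^*=s^2u_0+\max_{u_0\le u\le t}\mathcal Q(u).$$

**Lemma 3.** *Let $(x,\Omega)$ be $j$-sealed, with $\Omega$ a union of $\ell_j$-cubes. Then Cycle$(j,x)$ uses $\tilde O(u_0+k)$ stages and $\tilde O(\mathcal Q^*)$ queries, and has one of three outcomes.*

*(a) It halts at $x'$ with $\|\nabla f(x')\|\le5$.*

*(b) It returns a drop $x'$ with $\phi_x^{j+1}(x')\le-u_j$.*

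*(c) It returns a trap $(i,x',\Omega')$ with $1\le i\le j$. Here $\Omega'\subset\Omega$ is a connected union of $\ell_i$-cubes. In the metric of $\Omega'$, the pair $(x',\Omega')$ is $(i-1)$-sealed, and $\phi_{x'}^i\ge-2u_i$ on the boundary of each of these cubes.*

*In all cases $x'\in\Omega$, and $\phi_x^j(x')\le0$ in the metric of $\Omega$.*

*Proof.* We use induction on $j$.

*Level 0.* A halt gives (a). Otherwise the direction $e=-\hat g/\|\hat g\|$ satisfies $\langle\nabla f(x),e\rangle\le-3$. Hence $f(x+re)\le f(x)-2r$ for $0\le r\le1$.

This segment stays in $\Omega$, because its first point on $\partial\Omega$ would violate sealing. So each step has $\phi^0\le-1$ and preserves sealing. After $u_0$ steps, (3) gives (b). This level uses $u_0$ stages and $\tilde O(s^2u_0)$ queries.

*Steps 1 and 2.* Let $j\ge1$. By (7), both choices in Step 1 give

$$\phi_x^j(x_1)\le\min\{0,\mu+2\delta\}.$$

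Thus the recursive call starts from a sealed pair. If it halts or returns a trap, the claims follow by induction and (3). Otherwise $\phi_{x_1}^j(x_2)\le-u/2$, and so

$$\phi_x^j(x_2)\le\min\{0,\mu+2\delta\}-u/2. \tag{9}$$

In particular, $(x_2,\Omega)$ is $j$-sealed. A drop returned in Step 2 satisfies (b) by (3) and (9). A drop returned in Step 4 satisfies (b) by (3), (7) and (9).

*The trap.* Suppose Step 4 returns a trap. By (7), every cube scanned in the flood has $v_{x_2}(Q)\ge-2u$, and every such cube that is not wet has $v_{x_2}(Q)>0$. Passing from $\Omega$ to $\Omega'$ can only increase distances, so these lower bounds persist on $\Omega'$.

To prove sealing, take $y\in\partial\Omega'$. If $y\in\partial\Omega$, use that $(x_2,\Omega)$ is $j$-sealed. Otherwise $y$ lies on the boundaries of a wet cube $Q'$ and of a cube $Q\subset\Omega$ that is not wet. If $Q'$ has generation below $g^*$, then $Q$ was scanned, so $\phi_{x_2}^{j-1}(y)\ge\phi_{x_2}^j(y)>0$.

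Now suppose $Q'$ has generation $g^*$. Then $\ell=u/k$, since all cubes touch one another when $\ell=a/2$. The generation of a wet cube is its distance from $Q_0$ in the touching graph of wet cubes.

A path of length $r$ in $\Omega'$ splits into $\lfloor r/\ell\rfloor+1$ pieces shorter than $\ell$, and cubes at distance less than $\ell$ touch. Hence

$$d_{\Omega'}(x_2,y)\ge(g^*-1)\ell=3u/\nu.$$

In the metric of $\Omega'$, (3) gives $\phi_{x_2}^{j-1}(y)\ge-2u+3u>0$. This proves (c).

*Cost.* Every cube visited by the flood belongs to $\mathcal C$, because $\|x_2-x\|<u/\nu$ and $g^*\ell\le4u/\nu$. For a wet cube $Q\ne Q_0$, (3), (7) and (9) give

$$v_x(Q)\le\phi_x^j(x_2)+\phi_{x_2}^j(y_Q)\le\mu+4\delta-u/2<\mu.$$

In a good run there are at most $\Lambda\sqrt{|\mathcal C|}$ such cubes. Each wet cube has fewer than $3^d$ neighbors, and $|\mathcal C|=\tilde O((Y/\ell)^d)$. So this level scans $W=\tilde O((Y/\ell)^{d/2})$ cubes, all within distance $\tilde O(Y)$ of $x$ and $x_2$.

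Since $Y\le Y_u$, $Y/\ell\le\kappa_u$ and $\ell\le u/k$, the bound (8) is $\tilde O(\mathcal Q(u))$. The level uses at most $g^*+2$ stages and makes one recursive call. Summing over the $\tilde O(1)$ levels finishes the proof. ∎

**Lemma 4.** *If the initial pair is $J$-sealed, the main loop halts after $m/t+\tilde O(1)$ cycles, at a point of norm at most $m/\nu$.*

*Proof.* Drops and traps preserve the hypotheses of Lemma 3, because the grids are nested. We check resets.

Let the last trap be $(i,p,\Omega)$. After $K$ drops at level $i-1$, we have $\phi_p^i(x)\le-Ku_i/2$. For $y$ on the boundary of the chosen $\ell_i$-cube,

$$-2u_i\le\phi_p^i(y)\le-Ku_i/2+f(y)-f(x)+\sqrt d\,u_i.$$

The choice of $K$ gives $f(y)>f(x)$. So the pair is $J$-sealed after the reset.

The first reset gives $a\le t$, and each later reset at least halves $a$. Once $\sqrt d\,a<1$, the next cycle halts at level 0, since a unit step cannot stay in $\Omega$. There are therefore $\tilde O(1)$ resets.

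In any stretch without a reset there are at most $J$ traps, each followed by at most $K$ drops below level $J$. Each drop at level $J$ lowers $f$ by at least $t$, and $f(x)$ never increases. So there are at most $m/t$ drops at level $J$.

Finally, $c_j\ge\nu$ for $j\le J$. Every cycle therefore lowers $f$ by at least $\nu$ times its displacement, which gives the bound on the norm. ∎

**Lemma 5.** *There is $\lambda_0=\tilde O(1)$ with the following property. If $m\le NT$, the initial pair is $J$-sealed, and*

$$\frac mt(u_0+k)\le\frac R{\lambda_0},\qquad\frac mt\,\mathcal Q^*\le\frac{NT}{\lambda_0}, \tag{10}$$

*then $\mathbb E\|\nabla l(\hat w)\|^2=O(L\Delta/m)$.*

*Proof.* In a good run, a stage of $B$ queries takes at most $1+\Lambda+2B/(N\tau)$ rounds. By Lemmas 3 and 4, a large enough $\lambda_0$ ensures that SFD halts within $R$ rounds and $NT$ queries. Its output then has $\|\nabla f\|\le5$ and passes the final norm test.

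The same counts apply up to the first failed requirement. Thus $O(NT)$ requirements are involved, and the run fails to be good with probability $O((NT)^{-9})$.

In every run, the output satisfies $\|\nabla f\|\le\sqrt{2m}+m/\nu=O((NT)^2)$. Hence $\mathbb E\|\nabla f\|^2=O(1)$ at the output. Multiplying by $\varepsilon^2$ proves the claim. ∎

### C. Proofs of the Upper Bounds

Let $\lambda$ be at least a sufficiently large constant multiple of $\lambda_0$. Put $R'=R/\lambda\ge1$ and $\beta'=\lambda\beta$. To obtain (10), it suffices to bound its two left sides by $O(R')$ and $O(NT/\lambda)$.

**Proof of Theorem 1.** Let $E$ be the expression in parentheses in (4) or (5), evaluated at $(\beta',R')$. If $E>1$, output $w^{(0)}$, for which $\|\nabla l\|^2\le2L\Delta$. Otherwise let $m$ be the largest power of two with $m\le1/E$. Then $m\le1/\beta'\le NT$.

Take $a_0=\infty$ and $u_0=1$. The initial pair is sealed because $\partial\Omega$ is empty. For a power of two $1\le S\le\min\{R',m\}$, put $P=m/S$. Let $k$ be the largest power of two with

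$$k\le\min\{S,P^{(d-3)/(d-1)}\},$$

and put $t=Pk\le m$. Then $(m/t)(1+k)\le2S\le2R'$.

Since $k\le s^2$, we have $\mathcal Q^*=O\big(s^2(k^{(d-2)/2}+t^{(d-3)/2}k^{1-d/2})\big)$. Therefore

$$\frac mt\mathcal Q^*=O\Big(ms^2\big(k^{\frac{d-4}2}P^{-1}+P^{\frac{d-5}2}k^{-\frac32}\big)\Big)=O\Big(\frac{NT}\lambda\cdot\beta'm^2P^{\frac{d-5}2}k^{-\frac32}\Big),$$

where the last step uses $k^{d-1}\le P^{d-3}$. It remains to choose $S$ so that

$$\Xi:=\beta'm^2P^{(d-5)/2}k^{-3/2}=O(1).$$

For $d\le7$, let $S$ be $\min\{R',m^{(d-3)/(2d-4)}\}$ rounded down to a power of two. Then $k=S$, and

$$\Xi=\beta'm^{\frac{d-1}2}S^{-\frac{d-2}2}=O\Big(\beta'm^{\frac{d+1}4}+\beta'm^{\frac{d-1}2}R'^{-\frac{d-2}2}\Big).$$

Both terms are at most 1, because $m\le1/E$.

For $d\ge8$, let $S$ be $\min\{R',m\}$ rounded down to a power of two, and put $\gamma=\frac{(d-2)(d-7)}{2(d-1)}$. The two possible sizes of $k$ give

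$$P^{(d-5)/2}k^{-3/2}=O\big(P^\gamma+P^{(d-5)/2}S^{-3/2}\big).$$

Hence

$$\Xi=O\Big(\beta'm^2+\beta'm^{2+\gamma}R'^{-\gamma}+\beta'm^{\frac{d-1}2}R'^{-\frac{d-2}2}\Big).$$

Since $\vartheta=2/(2+\gamma)$, each term is again at most 1. In both cases Lemma 5 gives error $O(L\Delta E)$. ∎

**Proof of Theorem 2.** The sublevel set is compact and contains a minimizer, so $\Delta=LD^2$ is a valid gap bound. If $\beta'>1$, output $w^{(0)}$.

Otherwise let $\theta\le1$ be $\beta'^{4/(d+5)}$ rounded up to a power of two. Let $u_0\ge1$ be $\min\{R',\sqrt{\theta/\beta'}\}$ rounded down to a power of two. Put $m=t=u_0/\theta$. Then $m\le1/\beta'\le NT$.

In the rescaled coordinates, the sublevel set lies in the ball of radius $\sqrt m$. Choose a power of two $a_0\in(2\sqrt m,4\sqrt m]$. Then $f>f(0)$ on $\partial\Omega$, so the initial pair is sealed.

Put $\kappa=\theta^{-(d-3)/(2d-4)}\le\theta^{-1/2}$. Let $k$ be $\max\{1,\theta\sqrt m\,\kappa\}$ rounded down to a power of two. Then $k\le u_0\le R'$, which gives the first condition in (10).

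For $u\ge u_0=\theta m$, we have $\kappa_u=O(\kappa)$ and $Y_u=O(\sqrt m)$. Using $s^2=m\beta NT$ and $\beta NT\ge1$,

$$\mathcal Q(u)=O\Big(\beta NT\big(\kappa^{\frac d2}+\theta^{-2}\kappa^{\frac{d-2}2}+\theta^{-\frac{d+1}2}\kappa^{-\frac{d-2}2}\big)\Big)=O\big(\beta NT\,\theta^{-\frac{d+5}4}\big).$$

This is $O(NT/\lambda)$. Also $s^2u_0=\beta NT\,u_0^2/\theta\le NT/\lambda$. So Lemma 5 applies, and

$$\frac1m=\frac\theta{u_0}=O\left(\sqrt{\beta'\theta}+\frac\theta{R'}\right)$$

gives (6). ∎

### D. Proof of Theorem 3

*A hidden valley.* Take $w^{(0)}=0$, and write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Put

$$H=24(4NT)^{1/(d-1)},\qquad X=(4R+3)H.$$

Let $z_0=z_1=0$, and let $z_2,z_3,\dots$ be independent and uniform in the ball of radius $H/12$ in $\mathbb R^{d-1}$. With $\psi(r)=3r^2-2r^3$, define $\zeta(x)=0$ for $x\le0$ and

$$\zeta(x)=z_j+\psi(x/H-j)(z_{j+1}-z_j)\qquad\text{for }jH\le x\le(j+1)H.$$

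Then $\|\zeta'\|\le1/4$, so $\|\zeta(x)\|\le|x|/4$.

Choose a nondecreasing function $A$ with $1\le A\le X+3$. Require that $A'$ be 1-Lipschitz, at most 1, and equal to 1 on $[-1,X]$. Define

$$r=\|y-\zeta(x)\|,\qquad b=\sqrt{1+x^2+\|y\|^2},\qquad V=4A(x)(1-r^2)_+^2.$$

We claim that

$$\|\nabla(b-V)\|\ge1/5\quad\text{unless }x>X\text{ and }r<1. \tag{11}$$

If $r\ge1$, then $\nabla V=0$ and $\|(x,y)\|>0.9$, so $\|\nabla b\|>1/2$.

For $r<1$, let $e=(1,\zeta'(x))$, which has norm below $1.04$. When $r>0$, let $n=(0,(y-\zeta(x))/r)$. Then

$$\partial_eV=4A'(1-r^2)^2,\qquad\partial_nV=-16Ar(1-r^2).$$

The following cases cover $r<1$ and $x\le X$.

- If $x\le-1$, then $\partial_e(b-V)\le x/b\le-1/\sqrt3$.
- If $x\ge-1$ and $r\le1/2$, then $\partial_e(b-V)\le1.04-9/4$.
- If $-1\le x\le2$ and $r>1/2$, then $\zeta(x)=0$ and $\partial_n(b-V)\ge r/b\ge1/(2\sqrt6)$.
- If $x\ge2$, $r>1/2$ and $1-r^2\ge1/4$, then $\partial_n(b-V)\ge-1+2$.
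- If $x\ge2$ and $1-r^2<1/4$, then $\|y\|\le3x/4$ and $b\le1.35x$. So $\partial_eb\ge(13x/16)/b\ge0.6$, while $\partial_eV\le1/4$.

This proves (11).

*Dividing the valley.* Split the workers into groups of sizes $N_1=\lceil N/2\rceil$ and $N_2=N-N_1$. Let $\omega:\mathbb R\to[0,1]$ equal 0 on every $[4iH,(4i+1)H]$ and 1 on every $[(4i+2)H,(4i+3)H]$, interpolating with $\psi$. Give the two groups the functions

$$F_1=\frac1X\Big(b-\frac N{N_1}\omega V\Big),\qquad F_2=\frac1X\Big(b-\frac N{N_2}(1-\omega)V\Big).$$

Their average over the workers is $F=(b-V)/X$.

The quantities $A/X$, $N/N_1$ and $N/N_2$ are bounded by absolute constants. Hence some absolute constant $C_0$ bounds the gradients of $F_1$ and $F_2$, the Lipschitz constants of these gradients, and $F(0)-\inf F$. Put $\varsigma^2=\min\{L\Delta,\hat h^2\}/C_0^2$, which we may assume is positive. The losses

$$l_i(w)=\frac{C_0\varsigma^2}{L}\,F_g\Big(\frac{Lw}{C_0\varsigma}\Big),$$

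where $g$ is the group of worker $i$, satisfy Assumptions 1–3 and the gap bound. Their average has gradient $\varsigma\nabla F$, so we work with $F$.

*The end of the valley stays hidden.* Fix the algorithm's randomness and consider a modified run. In round $i$, answer with $\nabla b/X$ whenever group 1 queries $x>4iH$ or group 2 queries $x>(4i+2)H$. Answer all other queries correctly.

In this run, the round-$i$ queries of group 1 depend only on $z_0,\dots,z_{4i}$. Such a query is answered incorrectly only if $x\ge(4i+1)H$ and $r<1$. For these $x$, the point $\zeta(x)$ is a convex combination of two later nodes, one of which has weight at least $1/2$. An incorrect answer therefore has probability at most

$$(24/H)^{d-1}=\frac1{4NT}.$$

The same argument applies to group 2, with the indices shifted by 2.

The output depends only on $z_0,\dots,z_{4R+2}$. So it has $x>X$ and $r<1$ with probability at most $1/(4NT)$.

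Take a union bound over the $NT$ queries and the output. With probability at least $1/2$, the modified and true runs agree, and by (11) the output has $\|\nabla F\|\ge1/(5X)$. Averaging over the nodes and the algorithm's randomness gives a fixed instance with

$$\mathbb E\|\nabla l(\hat w)\|^2\ge\frac{\varsigma^2}{50X^2}.$$

Since $X\le7RH$, this is the claimed bound. ∎
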